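\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\nX}{\mathbf X_n}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbR}{\mathbb R}
\newcommand{\e}{\epsilon}

\title{A Short Proof of Consistency for Variational Bayesian Chance-Constrained Design Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider design problems in which the cost is averaged over a variational Bayes posterior and the constraints must hold with a prescribed posterior probability. Jaiswal, Honnappa and Rao (2020) state that the optimal value and the solution set converge almost surely to those of the true problem. We give a short elementary proof of this conclusion, for any number of constraints. It splits the posterior between one ball and its complement, and uses no epi-convergence, hypo-convergence or limit theorem for varying measures. The hypotheses as originally printed are insufficient, since they admit a counterexample with polynomial cost and constraint. We therefore add three regularity conditions and show that none of them can be omitted. The original Lipschitz hypothesis is not needed.
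\end{abstract}

\section{Introduction}
In a system design problem one looks for a control $x\in\cX\subseteq\bbR^p$ that solves
\begin{align*}\tag{TP}
\text{minimize} &\quad f(x,\xi_0)\\
\text{s.t.} &\quad g_i(x,\xi_0)\le 0,\quad i\in\{1,\ldots,m\}.
\end{align*}
Here $f$ and the $g_i$ are real-valued functions on $\cX\times\Theta$, and the true parameter $\xi_0\in\Theta\subseteq\bbR^d$ is known only through data $\nX=(X_1,\ldots,X_n)$. Variational Bayes (VB) summarizes the data by the distribution $q_n=q^*(\cdot|\nX)$ that minimizes $\mathrm{KL}(q\,\|\,\pi(\cdot|\nX))$ over a family $\cQ$, where $\pi(\cdot|\nX)$ is the posterior. For a confidence level $\beta\in(0,1)$, \citet{JHR20} proposed to replace (TP) by
\begin{align*}\tag{VBJCCP}
\text{minimize} &\quad \bbE_{q_n}[f(x,\xi)]\\
\text{s.t.} &\quad q_n\big(g_i(x,\xi)\le 0,\ i\in\{1,\ldots,m\}\big)\ge\beta .
\end{align*}
Their main result (their Proposition~2.1) is that the value and the solutions of (VBJCCP) are strongly consistent for those of (TP). Its statistical input is the concentration of $q_n$ at $\xi_0$, which they quote from \citet{WB19} and which is our statistical input too. Their argument goes through three convergence lemmas, two of which rest on an epi-convergence theorem of \citet{DW88}.

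We give a direct argument instead. Let $B$ be a small ball around $\xi_0$. Once the mass outside $B$ is less than both $\beta$ and $1-\beta$, a control that is feasible for \emph{every} parameter in $B$ passes the chance constraint, and a control that is feasible for \emph{no} parameter in $B$ fails it. Nothing has to be known about the remaining controls. In particular, their constraint probabilities need not converge. Splitting the cost integral in the same way traps all solutions of (VBJCCP) in a nonrandom compact set, which shrinks to the true solution set.

We do not prove the proposition under its printed hypotheses alone, because under those hypotheses it is false (see Appendix~\ref{app:example}). We prove its entire conclusion after adding three conditions, and we give a counterexample for the omission of each. The same proof turns concentration in probability into consistency in probability. This matters because \citet{JHR21} later withdrew the almost sure claim under their general model conditions, in favor of convergence in probability for a single constraint. Appendix~\ref{app:other} compares the arguments and credits the ideas we use.

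\section{Variational Bayes and Consistency of Chance-Constrained Design}
Let $P_0$ be the law of the data sequence. Put $g:=\max_i g_i$, so that the joint constraint reads $g(x,\xi)\le0$, and write
\[
f_0:=f(\cdot,\xi_0),\quad g_0:=g(\cdot,\xi_0),\quad f_n(x):=\bbE_{q_n}[f(x,\xi)],\quad
F_n:=\{x\in\cX: q_n(g(x,\xi)\le0)\ge\beta\}.
\]
The optimal value and solution set are denoted by $V^*,\cS^*$ for (TP) and by $V_n,\cS_n$ for (VBJCCP). Sets are compared through $\bbD(S,T):=\sup_{x\in S}\operatorname{dist}(x,T)$.

Two things can prevent the concentration of $q_n$ from carrying over to these quantities.
\begin{enumerate}[leftmargin=*]
\item \textit{Moving optimizers:} The solution of (VBJCCP) changes with $n$. It can therefore exploit errors in the cost or the constraints that vanish at each fixed $x$ but do not vanish uniformly.
\item \textit{Active constraints:} If $g_0(x)=0$, then $x$ is feasible for (TP), yet it may be infeasible at every other parameter value. The chance constraint may then reject $x$ for all $n$.
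\end{enumerate}
Conditions (A) and (B) below address the first, and condition (C) addresses the second.

\subsection{Theoretical guarantees for (VBJCCP)}
Write $a^{\pm}:=\max\{\pm a,0\}$. We call a family $\cH$ of measurable functions on $\Theta$ \emph{uniformly integrable} if
\begin{align}
\lim_{M\to\infty}\ \sup_{n}\ \sup_{h\in\cH}\int(|h|-M)^+\,dq_n=0\quad P_0\text{-a.s.}
\label{eq:ui}
\end{align}
This is implied by uniform integrability over all $q\in\cQ$.

\begin{assumption}\label{ass:base}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\cX$ is compact and (TP) is feasible.
\item $f$ and the $g_i$ are measurable in $\xi$. They are continuous in $x$ for $\xi=\xi_0$ and, for each $q\in\cQ$, for $q$-almost every $\xi$.
\item For each $x\in\cX$, the function $f(x,\cdot)$ is uniformly integrable.
\item For each $\eta>0$, $q_n(\|\xi-\xi_0\|>\eta)\to0$ $P_0$-a.s.
\end{enumerate}
\end{assumption}

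This is the setting of \citet{JHR20}. Items (ii) and (iii) correspond to their Assumption~C.1 without its Lipschitz condition, and items (i) and (iv) are invoked within their proofs. The added conditions are as follows.

\begin{assumption}\label{ass:add}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item For each $x\in\cX$, the function $f$ is lower semicontinuous at $(x,\xi_0)$, and if $g_0(x)>0$ then $g>0$ on a neighborhood of $(x,\xi_0)$.
\item The family of negative parts $\{f^-(x,\cdot):x\in\cX\}$ is uniformly integrable.
\item For each $t>0$ there is $y\in\cX$ such that $g(y,\xi)\le0$ and $f(y,\xi)\le V^*+t$ for all $\xi$ near $\xi_0$.
\end{enumerate}
\end{assumption}

These conditions hold in the usual situations. If $f$ and the $g_i$ are continuous at the points of $\cX\times\{\xi_0\}$, then (A) holds. If moreover some true solution is a limit of points with $g_0<0$, as under Slater's condition in a convex program, then those points give (C). Condition (B) holds when $f$ is bounded below. It also follows from (iii) when $f(\cdot,\xi)$ has a uniformly integrable Lipschitz constant $L(\xi)$, since $f^-(x,\xi)\le|f(x_0,\xi)|+L(\xi)\operatorname{diam}\cX$ for any fixed $x_0\in\cX$.

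We now state the results. The proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:main}
Let $m\ge1$ and $\beta\in(0,1)$. Under Assumptions~\ref{ass:base} and~\ref{ass:add}, $P_0$-almost surely $\cS_n\neq\emptyset$ for all large $n$, and
\[
V_n\to V^*\qquad\text{and}\qquad \bbD(\cS_n,\cS^*)\to0\qquad\text{as } n\to\infty .
\]
If (iv) holds only in $P_0$-probability, then $\cS_n\ne\emptyset$ with probability tending to one and both limits hold in $P_0$-probability.
\end{proposition}

The second result shows that the original hypotheses cannot take the place of any of the added conditions.

\begin{proposition}\label{prop:sharp}
For each of (A), (B) and (C), there is a problem that satisfies Assumption~\ref{ass:base} and the other two conditions, and for which $V_n\not\to V^*$ $P_0$-a.s., for every $\beta\in(0,1)$. In these problems $\cX$ is convex, $f(\cdot,\xi)$ is Lipschitz for each $\xi$, $f(x,\cdot)$ is bounded for each $x$, (VBJCCP) is always feasible, and a true solution lies in the interior of $\cX$.
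\end{proposition}

\appendix

\section{A Design Problem Without Consistency}\label{app:example}
Let the observations be independent $\mathcal N(\xi,1)$ variables, with prior $\mathcal N(0,1)$ and true value $\xi_0=0$. Take $\cQ$ to be the Gaussian family. VB is then exact:
\[
q_n=\mathcal N\Big(\mu_n,\frac1{n+1}\Big),\qquad \mu_n=\frac{X_1+\cdots+X_n}{n+1}.
\]
Assumption~\ref{ass:base}(iv) follows from the strong law of large numbers. Now take $m=1$ and
\[
\cX=[-2,2],\qquad f(x,\xi)=x^2,\qquad g(x,\xi)=\xi^2(1-x).
\]
Every control is feasible at $\xi_0$, so $V^*=0$ and $\cS^*=\{0\}$. The true solution is interior both to $\cX$ and to the true feasible set, and all the hypotheses printed in \citet{JHR20} hold. However, $q_n(\xi=0)=0$, so $q_n(g(x,\xi)\le0)$ equals $1$ for $x\ge1$ and $0$ for $x<1$. Hence, for every sample and every $\beta\in(0,1)$,
\[
F_n=[1,2],\qquad V_n=1,\qquad \cS_n=\{1\}.
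\]
Neither the value nor the solution is consistent.

\section{Other Approaches to Proving Consistency}\label{app:other}
The proof of \citet{JHR20} asserts pointwise convergence of the constraint probability to the indicator of the true feasible set (their Lemma~C.1), epi-convergence of the expected cost (Lemma~C.2), and hypo-convergence of the constraint probability (Lemma~C.3). The last two are deduced from Theorem~3.7 of \citet{DW88}. It ends with an argument on cluster points of optimizers, written for $m=1$, of the kind that \citet{PAS09} use for sample average approximation.

Lemmas~C.1 and~C.3 both fail at $x=0$ in Appendix~\ref{app:example}. They also assert more than consistency requires. If the cost in that example is changed to $(x-1)^2$, both lemmas still fail, while Proposition~\ref{prop:main} applies with $y=1$.

One could repair the original route with the parametric Fatou lemma for weakly convergent measures of \citet[Theorem~3.3]{FKR22}, applied to $f$ and to the indicator of $\{g>0\}$. Our (A) and (B) are the counterparts of its hypotheses for a point-mass limit, and (C) plays the role of the strict feasibility assumption of \citet{PAS09}. That repair still depends on a general limit theorem for varying measures, followed by the cluster-point argument. The proof below uses only the inclusions~\eqref{eq:sets} and the inequalities~\eqref{eq:costs}, each of which is read off from one splitting of $q_n$.

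Its ingredients are classical. That feasibility on a set of high probability implies a chance constraint is a basic device of robust optimization \citep{BEN09}. Comparing a random feasible set with tightened and relaxed deterministic ones is standard for sample approximations \citep{LA08,WA08}. Localizing a posterior integral near the true parameter is also standard, and \citet[Section~3.2]{SZL21} use it for Bayesian problems with a fixed feasible set. The compactness arguments are those of the maximum theorem \citep{Berge63}. Our contribution is the observation that these suffice for (VBJCCP), together with the corrected statement and the counterexamples.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Fix $\e>0$. As $t\downarrow0$, the compact sets
\[
K_t:=\{x\in\cX:\ g_0(x)\le t,\ f_0(x)\le V^*+4t\}
\]
decrease to $\cS^*$, which is nonempty by (i) and (ii). They therefore eventually lie in any relatively open set containing $\cS^*$, and we can fix $t\in(0,\e]$ such that
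\begin{align}
\operatorname{dist}(x,\cS^*)<\e\quad\text{and}\quad f_0(x)>V^*-\e\qquad\text{for all }x\in K_t.
\label{eq:K}
\end{align}

\emph{The ball.} Take $y$ from (C) for this $t$. There is a ball $B$ in $\Theta$, centered at $\xi_0$, such that for all $\xi\in B$ and $x\in\cX$,
\begin{align}
g(y,\xi)&\le0, & g(x,\xi)&>0\ \text{ if } g_0(x)\ge t, \label{eq:Bg}\\
f(y,\xi)&\le V^*+t, & f(x,\xi)&\ge f_0(x)-t. \label{eq:Bf}
\end{align}
Indeed, the left column is (C). By (A) and the continuity of $f_0$, the inequalities in the right column hold near each point of the compact sets $\{g_0\ge t\}\times\{\xi_0\}$ and $\cX\times\{\xi_0\}$, respectively. Finite subcovers give a common radius.

\emph{The splitting.} Put $c:=\max_{\cX}|f_0|$ and
\[
r_n:=\sup_{x\in\cX}\int_{B^c}\big(f^-(x,\xi)+|f(y,\xi)|+c\big)\,dq_n .
\]
By (iv), $q_n(B^c)\to0$. Since $\int_{B^c}|h|\,dq_n\le Mq_n(B^c)+\int(|h|-M)^+dq_n$ for all $M>0$, conditions (iii) and (B) give $r_n\to0$. Thus almost surely, for all large $n$,
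\begin{align}
q_n(B^c)<\min\{\beta,1-\beta\}\qquad\text{and}\qquad r_n\le t.
\label{eq:good}
\end{align}
Fix such an $n$. By~\eqref{eq:Bg}, the control $y$ satisfies the constraints with probability at least $q_n(B)>\beta$, whereas a control with $g_0(x)\ge t$ satisfies them with probability at most $q_n(B^c)<\beta$. Hence
\begin{align}
y\in F_n\subseteq\{g_0\le t\}.
\label{eq:sets}
\end{align}
Next integrate $f(y,\xi)-V^*$ and $f(x,\xi)-f_0(x)$, using~\eqref{eq:Bf} on $B$ and $r_n\le t$ on $B^c$. This gives
\begin{align}
f_n(y)\le V^*+2t\qquad\text{and}\qquad f_n\ge f_0-2t\ \text{ on }\cX.
\label{eq:costs}
\end{align}

\emph{The conclusion.} By~\eqref{eq:sets} and~\eqref{eq:costs}, the set $L_n:=\{x\in F_n: f_n(x)\le V^*+2t\}$ contains $y$ and is contained in $K_t$. As it is nonempty, $V_n=\inf_{L_n}f_n$ and $\cS_n\subseteq L_n$. Now~\eqref{eq:K} and~\eqref{eq:costs} yield
\[
V^*-3\e\le V_n\le V^*+2\e\qquad\text{and}\qquad\bbD(\cS_n,\cS^*)\le\e .
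\]
The infimum $V_n$ is attained. Indeed, for the fixed measure $q_n$, (ii) and the ordinary Fatou lemma show that $x\mapsto q_n(g(x,\xi)>0)$ and $x\mapsto\int\max\{f(x,\xi),-M\}\,dq_n$ are lower semicontinuous. So $F_n$ is compact, and $f_n$ is lower semicontinuous because by (B) it is the uniform limit of the latter functions as $M\to\infty$.

Taking $\e=1,\frac12,\frac13,\ldots$ proves the almost sure statement. Finally, $t$, $y$ and $B$ do not depend on the data. If (iv) holds only in probability, then~\eqref{eq:good} holds with probability tending to one, and so does everything deduced from it.
\end{proof}

\begin{remark}
The point $y$ serves only to show that $L_n\neq\emptyset$, and this also follows from $V_n<V^*+2t$. Deleting $y$ from the proof therefore shows that (C) can be replaced by the condition $\limsup_n V_n\le V^*$ $P_0$-a.s. That condition is necessary for the conclusion. So, given Assumption~\ref{ass:base}, (A) and (B), the argument covers every problem for which the conclusion is true.
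\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
We use the Gaussian model of Appendix~\ref{app:example}, with $\cX=[-2,2]$ and $m=1$.

\emph{Omitting (C).} In Appendix~\ref{app:example} the functions $f$ and $g$ are continuous and $f\ge0$, so (A) and (B) hold. There $V_n=1$ and $V^*=0$.

\emph{Omitting (A).} Define
\[
\phi(x,\xi):=\min\Big\{1,\frac{|x|}{|\xi|},\frac{|\xi|}{|x|^3}\Big\}\ \text{ if }x\xi\ne0,\qquad \phi(x,\xi):=0\ \text{ otherwise}.
\]
This function takes values in $[0,1]$, is Lipschitz in $x$ for each $\xi$, and is continuous in $\xi$ for each $x$. At $x_n:=n^{-1/4}$ it equals $1$ whenever $n^{-3/4}\le|\xi|\le n^{-1/4}$. The density of $q_n$ is at most $\sqrt{n+1}$, and $n^{1/4}\mu_n\to0$ almost surely by the law of the iterated logarithm. With Markov's inequality for $\xi^2$ we obtain
\[
q_n\big(\phi(x_n,\xi)\ne1\big)\le 2n^{-3/4}\sqrt{n+1}+n^{1/2}\Big(\mu_n^2+\frac1{n+1}\Big)\to0\quad P_0\text{-a.s.}
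\]
First let $f=x^2$ and $g=1-x-\phi$. Then $\cS^*=\{1\}$ and $V^*=1$, condition (B) holds, and (C) holds with $y=1$, which belongs to every $F_n$. But $x_n\in F_n$ for all large $n$, so $V_n\to0$. Next let $f=-\phi$ and $g\equiv-1$. Then $V^*=0$, condition (B) holds, and (C) holds with $y=0$. But $f_n(x_n)\to-1$, so $V_n\to-1$. Thus neither half of (A) can be omitted, even for separately continuous functions.

\emph{Omitting (B).} Let $g\equiv-1$ and $f(x,\xi)=-e^{\xi^4}\big(1-|x\xi-2|\big)^+$. This cost is jointly continuous, Lipschitz in $x$ for each $\xi$, and compactly supported in $\xi$ for each $x$. It vanishes for $|\xi|\le1/2$. Hence $V^*=0$, and (A) and (C) hold. For fixed $n$ and $x>0$,
\[
f_n(x)\le-\frac12\int_{3/(2x)}^{5/(2x)}e^{\xi^4}\,dq_n .
\]
The right side tends to $-\infty$ as $x\downarrow0$, because $e^{\xi^4}$ times a Gaussian density tends to infinity as $\xi\to\infty$. Therefore $V_n=-\infty$ for every $n$.
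\end{proof}

\end{document}
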